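\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Aset}{\mathcal{A}}

\title{Wasserstein Concentration for Polynomial Data\\ via the Second Moment Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The method of moments shows that the empirical measure of dependent data concentrates by bounding the variance of every empirical moment. We ask how many of these bounds are needed when the data are polynomials of degree at most $q$ in i.i.d.\ noise. If the noise has $4q$ finite moments and takes more than $2q$ values, one bound is enough. For data in $\reals^d$, normalized to have mean square one, the expected 1-Wasserstein distance from the empirical measure to its mean is at most $Cv^{1/((d+4)q)}$, where $v$ is the variance of the empirical second moment. The constant depends neither on the sample size nor on the number of noise variables, and the exponent is optimal for every $d$ and $q$. If the noise takes between $2$ and $2q$ values, no finite set of moments is enough. The same results hold for spectral measures of Hermitian matrices with polynomial entries. The proof rests on a dimension-free Bernstein inequality for sums of squares.
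\end{abstract}

\section{Introduction}

Let $\mu_n=\frac1n\sum_{u=1}^n\delta_{Y_u}$ be the empirical measure of possibly dependent data, and let $\bar\mu_n=\ex\mu_n$. Amini and Vinas~\cite{AV} proved that, under a truncated sub-Gaussian tail condition, $\ex W_1(\mu_n,\bar\mu_n)\to0$ as soon as
\begin{equation}\label{eq:all}
\var\Bigl(\frac1n\sum_{u=1}^n Y_u^k\Bigr)\to0\qquad\text{for every } k\ge1 .
\end{equation}
For vector data they require this in every direction. In general the list cannot be made finite. Two laws on $[-1,1]$ can share $m$ moments and lie at distance of order $1/m$~\cite{KV}, and a coin flip can decide which of them the data follow. Accordingly, quantitative comparisons between moments and $W_1$ for general laws~\cite{KV,RW,MMRS} use more and more moments as the accuracy improves.

The examples that motivate~\eqref{eq:all} have more structure. In random matrix models and in polynomial graph neural networks, moments can be computed because the underlying quantities are polynomials in independent noise. How many of the conditions in~\eqref{eq:all} must be checked for such data?

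We show that the answer is either one or infinitely many, and that the size of the support of the noise decides which. When the support is large enough, the case $k=2$ implies concentration, with no tail condition on the data and with an optimal rate. For vectors it suffices to control the single number $\frac1n\sum_u|Y_u|^2$, and for matrices the trace of the square.

The closest earlier results concern Gaussian noise. Azriel and Schwartzman~\cite{AS} characterized convergence of the empirical distribution of correlated standard normal variables. Nourdin and Rosi\'nski~\cite{NR} and Nourdin, Nualart and Peccati~\cite{NNP} showed that two variables $F,G$, each lying in a \emph{single} Wiener chaos, become independent when $\cov(F^2,G^2)\to0$; see also~\cite{Craig} for rates. These covariances are nonnegative, so a qualitative form of our theorem follows for such data. That argument already fails for affine functions of one standard Gaussian $Z$, since $\cov((Z+a)^2,(Z+b)^2)=2+4ab$ can be zero or negative. Limit laws of general polynomials are described in~\cite{HMP}, and concentration of spectral statistics is obtained from structural assumptions on the matrix in~\cite{GZ,MS}. To our knowledge, the criterion for general polynomials, its exponent, and the threshold on the support are new.

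The main difficulty is that the fluctuations of the terms $|Y_u|^2$ can cancel in the sum. We limit this cancellation by a pointwise inequality, which bounds the Jacobian of a polynomial map in terms of the derivatives of its squared norm. It comes from Bernstein's inequality along a Gaussian direction whose covariance is adapted to the Jacobian. It controls the Schatten $4$-norm of the Jacobian, and this gain over the operator norm is what gives the optimal exponent.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm and $\mu f=\int f\,d\mu$. Recall that $W_1(\mu,\nu)$ is the supremum of $|\mu f-\nu f|$ over $1$-Lipschitz functions $f$ with $f(0)=0$. The norm $\norm{\cdot}$ of a tensor, such as the $j$th derivative $D^jG$ of a function $G$, is the Hilbert--Schmidt norm.

\subsection{Polynomial Data}

The noise is a vector $X=(X_1,\dots,X_N)$ of i.i.d.\ real variables whose law $\rho$ is not a point mass. We write $\ex_i$ and $\var_i$ for expectation and variance over $X_i$ alone.

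\begin{definition}[Type of a Polynomial]
Let $1\le\ell\le q$. A polynomial map on $\reals^N$ has \emph{type $(q,\ell)$} if it has total degree at most $q$ and degree at most $\ell$ in each variable. Data $Y_1,\dots,Y_n\in\reals^d$ have type $(q,\ell)$ if each $Y_u$ is such a polynomial evaluated at $X$.
\end{definition}

Thus $\ell=q$ allows all polynomials of degree at most $q$, and $\ell=1$ gives the multi-affine ones. Throughout, we assume that $\rho$ has a finite moment of order $4\ell$. The letters $C,c$ denote positive constants that depend only on $\rho,q,\ell,d$. We put
\[
S=\int|x|^2\,d\mu_n(x),\qquad \sigma^2=\ex S,\qquad v=\var(S)/\sigma^4,
\]
and exclude the trivial case $\sigma=0$.

\begin{lemma}[Variances and Derivatives]\label{lem:basic}
Let $G=G(X)$ be real and square integrable.
\begin{enumerate}[(a)]
\item (Efron--Stein~\cite{ES}) $\var G\le\sum_i\ex\var_iG$.
\item If $G$ has type $(2q,k)$ with $k\le2\ell$, and the support of $\rho$ has more than $k$ points, then $\ex\norm{D^jG}^2\le C\var G$ for $1\le j\le2q$.
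\end{enumerate}
\end{lemma}

\begin{proof}
The Hoeffding decomposition $G=\sum_{I\subset[N]}G_I$ gives $\sum_i\ex\var_iG=\sum_I|I|\,\ex G_I^2$, which proves (a). In (b), $G_I=0$ for $|I|>2q$, so this sum is at most $2q\var G$. On univariate polynomials $h$ of degree at most $k$, the quadratic form $\var h(X_1)$ vanishes only on constants. By finite dimensionality, $\ex h'(X_1)^2\le C\var h(X_1)$. Applying this in each variable gives $\ex|\nabla G|^2\le C\var G$. Partial derivatives of $G$ have the same type, so we may iterate.
\end{proof}

\section{Main Results}

\begin{theorem}\label{thm:main}
Let $Y_1,\dots,Y_n$ be random vectors in $\reals^d$ satisfying:
\begin{enumerate}[(a)]
\item \textbf{Polynomial Dependence:} The data have type $(q,\ell)$.
\item \textbf{Rich Noise:} The support of $\rho$ has at least $2\ell+1$ points.
\end{enumerate}
Then, for all $n$ and $N$,
\begin{equation}\label{eq:main}
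\ex\bigl[W_1(\mu_n,\bar\mu_n)\bigr]\le C\,\sigma\,v^{\frac1{(d+4)q}} .
\end{equation}
\end{theorem}

Condition (b) holds for all noise with infinite support. The data need not be centered or identically distributed, and their laws need not be determined by their moments.

For a triangular array of fixed type with $\sigma$ bounded, the theorem says that $\var S\to0$ implies $\ex W_1(\mu_n,\bar\mu_n)\to0$. The converse holds whenever $|x|^4$ is uniformly integrable under $\bar\mu_n$, as one sees by truncating $|x|^2$ to a bounded Lipschitz function. In particular, under the tail condition of~\cite{AV}, the one condition $\var S\to0$ is necessary and sufficient.

Neither the exponent nor condition (b) can be improved.

\begin{theorem}\label{thm:sharp}
Fix $\rho,q,\ell,d$.
\begin{enumerate}[(a)]
\item \textbf{Optimal Exponent:} For every integer $K\ge1$ there are data of type $(q,1)$ in $\reals^d$ with $\sigma\ge c$ and $\max_u\ex|Y_u|^2\le C$, such that
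\[
v\le CK^{-(d+4)q}\qquad\text{and}\qquad \ex W_1(\mu_n,\bar\mu_n)\ge c/K .
\]
\item \textbf{Optimal Support Condition:} Suppose that the support of $\rho$ has at most $2\ell$ points, and let $m\ge1$. For infinitely many $n$ there are data of type $(q,\ell)$ in $[-1,1]$ whose first $m$ empirical moments are almost surely constant, while $\ex W_1(\mu_n,\bar\mu_n)$ is a positive number independent of $n$.
\end{enumerate}
\end{theorem}

\subsection{Extensions to Random Matrices and Binary Noise}

Eigenvalues are not polynomials in the entries of a matrix, but they obey the same bound.

\begin{theorem}\label{thm:matrix}
Let $Y$ be an $n\times n$ Hermitian matrix whose entries are polynomials of type $(q,\ell)$ in $X$. Let $\mu_n$ be its spectral measure, so that $S=\frac1n\tr Y^2$. If the support of $\rho$ has at least $2\ell+1$ points, then
\[
\ex\bigl[W_1(\mu_n,\bar\mu_n)\bigr]\le C\,\sigma\,v^{\frac1{5q}} .
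\]
\end{theorem}

Theorem~\ref{thm:sharp}, applied to diagonal matrices, shows that this is optimal as well.

For two-valued noise every polynomial reduces to a multi-affine one, and Theorem~\ref{thm:sharp}(b) applies. The only obstruction turns out to be a noise variable of large influence. Let $I_i=\frac1n\sum_u\ex|\partial_iY_u|^2$ for vector data, and $I_i=\frac1n\ex\tr[(\partial_iY)^2]$ for matrices.

\begin{theorem}\label{thm:binary}
If $\ell=1$, then Theorems~\ref{thm:main} and~\ref{thm:matrix} hold without the support condition, with $v$ replaced by $v+\sigma^{-4}\sum_iI_i^2$.
\end{theorem}

By Lemma~\ref{lem:basic}(b), $\sum_iI_i\le C\sigma^2$, so the new term is at most $C\max_iI_i/\sigma^2$. This covers polynomial features of random graphs with a fixed edge probability. Since $C$ depends on $\rho$, we make no claim about sparse graphs.

\section{Polynomial inequalities}

In this section $H$ is a finite-dimensional real Hilbert space and $Y:\reals^N\to H$ has type $(q,\ell)$. We set
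\[
S=\norm{Y}^2,\qquad \Gamma=\bigl(\ip{\partial_iY,\partial_jY}\bigr)_{i,j\le N},\qquad b=\bigl(\ex\norm{\Gamma(X)}^2\bigr)^{1/2}.
\]
For vector data we take $H=(\reals^d)^n$ with $\ip{y,y'}=\frac1n\sum_uy_u\cdot y_u'$, so that $S$ keeps its earlier meaning. The first lemma is deterministic.

\begin{lemma}[Bernstein inequality for sums of squares]\label{lem:bernstein}
For every $x\in\reals^N$ and $T>0$,
\[
\norm{\Gamma(x)}\le\frac{q^2}{T^2}\Bigl(S(x)+\sum_{j=1}^q\frac{T^{2j}}{2^jj!}\,\norm{D^{2j}S(x)}\Bigr).
\]
\end{lemma}

\begin{proof}
Assume $\Gamma(x)\ne0$. The matrix $B=\Gamma(x)/\norm{\Gamma(x)}$ is positive semidefinite. Let $Z\sim N(0,B)$ and $g(t)=Y(x+tZ)$. Then $g$ is a polynomial of degree at most $q$ in $t$, with values in the Hilbert space $L^2$ of $H$-valued functions of $Z$. We have
\[
\norm{g'(0)}_{L^2}^2=\ex\Bigl\|\sum_iZ_i\,\partial_iY(x)\Bigr\|^2=\ip{B,\Gamma(x)}=\norm{\Gamma(x)}.
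\]
Expand $S$ in its Taylor series at $x$. The odd terms have mean zero, and Wick's formula gives $\ex\ip{D^{2j}S(x),Z^{\otimes2j}}=(2j-1)!!\,\ip{D^{2j}S(x),B^{\otimes j}}$. Hence
\[
\norm{g(t)}_{L^2}^2=\ex S(x+tZ)=S(x)+\sum_{j=1}^q\frac{t^{2j}}{2^jj!}\ip{D^{2j}S(x),B^{\otimes j}} .
\]
Bernstein's inequality states that $|p'(0)|\le(q/T)\sup_{|t|\le T}|p(t)|$ for real polynomials $p$ of degree at most $q$. Applied to $p(t)=\ip{g(t),g'(0)}_{L^2}$, it gives $\norm{g'(0)}_{L^2}\le(q/T)\sup_{|t|\le T}\norm{g(t)}_{L^2}$. Square this and use $\norm{B^{\otimes j}}=1$.
\end{proof}

\begin{proposition}\label{prop:gamma}
Suppose that $\ex S=1$, that $v=\var S\le1$, and that the support of $\rho$ has at least $2\ell+1$ points. Then $b\le Cv^{1/(2q)}$.
\end{proposition}

\begin{proof}
The polynomial $S$ has type $(2q,2\ell)$, so Lemma~\ref{lem:basic}(b) gives
\begin{equation}\label{eq:derivs}
\ex\norm{D^jS}^2\le Cv,\qquad 1\le j\le2q.
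\end{equation}
Take $L^2$ norms in Lemma~\ref{lem:bernstein} and use $\ex S^2\le2$. For $T\ge1$ this yields $b\le CT^{-2}(1+\sqrt v\,T^{2q})$. Choose $T^2=v^{-1/(2q)}$, or let $T\to\infty$ if $v=0$.
\end{proof}

For Gaussian noise, the Poincar\'e inequality now gives $\var F(Y)\le Cv^{1/(2q)}$ for every $1$-Lipschitz $F$ on $H$. General noise need not satisfy a Poincar\'e inequality, and we use the following substitute.

\begin{lemma}[Approximate Poincar\'e inequality]\label{lem:poincare}
Suppose that the support of $\rho$ has at least $\ell$ points. Let $(F_a)$ be finitely many bounded $C^1$ functions on $H$ such that $\sum_a\norm{\nabla F_a(y)-\nabla F_a(y')}^2\le\Lambda^2\norm{y-y'}^2$ for all $y,y'$. Then there are numbers $r_a\ge0$ with
\[
\var F_a(Y)\le C\,\ex\sum_i\ip{\nabla F_a(Y),\partial_iY}^2+r_a^2,\qquad \sum_ar_a^2\le C\Lambda^2b^2 .
\]
\end{lemma}

\begin{proof}
Fix $i$ and condition on the other noise variables. Let $y_0=\ex_iY$, and write
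\[
\Delta=Y-y_0=\sum_{k=1}^\ell\alpha_k\,(X_i^k-\ex X_i^k),\qquad\alpha_k\in H.
\]
No nonzero polynomial of degree less than $\ell$ vanishes on the support of $\rho$. Hence $\sum_k\ip{w,\alpha_k}^2\le C\,\ex_i\ip{w,\partial_iY}^2$ for every $w\in H$. Summing over an orthonormal basis gives $\sum_k\norm{\alpha_k}^2\le C\,\ex_i\norm{\partial_iY}^2$. Since $\rho$ has $4\ell$ moments, it follows that
\begin{equation}\label{eq:onevar}
\ex_i\ip{w,\Delta}^2\le C\,\ex_i\ip{w,\partial_iY}^2,\qquad \ex_i\norm\Delta^4\le C\,\ex_i\norm{\partial_iY}^4 .
\end{equation}
Let $w_a=\nabla F_a(y_0)$, which does not depend on $X_i$. Define the remainders
\[
R_{a,i}=F_a(Y)-F_a(y_0)-\ip{w_a,\Delta},\qquad R'_{a,i}=\ip{w_a-\nabla F_a(Y),\partial_iY}.
\]
The first bound in~\eqref{eq:onevar} gives
\[
\var_iF_a(Y)\le2\ex_i\ip{w_a,\Delta}^2+2\ex_iR_{a,i}^2\le C\,\ex_i\bigl[\ip{\nabla F_a(Y),\partial_iY}^2+R_{a,i}^2+(R'_{a,i})^2\bigr].
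\]
By Lemma~\ref{lem:basic}(a), the first claim holds with $r_a^2=C\sum_i\ex[R_{a,i}^2+(R'_{a,i})^2]$.

Next, $R_{a,i}=\int_0^1\ip{\nabla F_a(y_0+t\Delta)-w_a,\Delta}\,dt$. The hypothesis therefore gives
\[
\sum_aR_{a,i}^2\le\Lambda^2\norm\Delta^4,\qquad \sum_a(R'_{a,i})^2\le\Lambda^2\norm\Delta^2\norm{\partial_iY}^2 .
\]
By the second bound in~\eqref{eq:onevar}, $\sum_ar_a^2\le C\Lambda^2\sum_i\ex\norm{\partial_iY}^4=C\Lambda^2\sum_i\ex\,\Gamma_{ii}^2\le C\Lambda^2b^2$.
\end{proof}

\section{Proof of Main Result (Theorem~\ref{thm:main})}

It remains to bound $W_1$ in terms of $b$. In Lemma~\ref{lem:scale} and Proposition~\ref{prop:w1} we assume only that the support of $\rho$ has at least $\ell$ points.

An \emph{$L$-family} is a finite family $(\psi_a)_{a\in\Aset}$ of nonnegative, smooth, compactly supported functions on $\reals^d$ with two properties: each $\nabla\psi_a$ is $L^2$-Lipschitz, and each point lies in at most $4^d$ of the supports.

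\begin{lemma}[Fluctuations at one scale]\label{lem:scale}
For an $L$-family, let $m=\sum_a\bar\mu_n\psi_a$ and $\beta=L^2b\,|\Aset|^{1/2}$. Then
\[
\sum_{a\in\Aset}\ex|\mu_n\psi_a-\bar\mu_n\psi_a|\le C\bigl(\sqrt{m\beta}+\beta\bigr).
\]
\end{lemma}

\begin{proof}
Let $F_a(y)=\frac1n\sum_u\psi_a(y_u)$, so that $F_a(Y)=\mu_n\psi_a$. Its gradient in $H$ is $(\nabla\psi_a(y_u))_{u\le n}$. Let $e_a(y)$ be the unit vector in the direction of $\nabla F_a(y)$, or zero if the gradient vanishes. For all $y,y',w\in H$,
\begin{align}
\sum_a\norm{\nabla F_a(y)-\nabla F_a(y')}^2&\le2\cdot4^dL^4\norm{y-y'}^2,\label{eq:P1}\\
\norm{\nabla F_a(y)}^2&\le2L^2F_a(y),\label{eq:P2}\\
\sum_a\ip{w,e_a(y)}^2&\le4^d\norm w^2.\label{eq:P3}
\end{align}
Indeed, for each $u$ at most $2\cdot4^d$ indices $a$ contribute to~\eqref{eq:P1}. Inequality~\eqref{eq:P2} follows from
\[
0\le\psi_a\bigl(x-L^{-2}\nabla\psi_a(x)\bigr)\le\psi_a(x)-|\nabla\psi_a(x)|^2/(2L^2).
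\]
For~\eqref{eq:P3}, Cauchy--Schwarz gives $\ip{w,e_a(y)}^2\le\frac1n\sum_{u:\,y_u\in\operatorname{supp}\psi_a}|w_u|^2$, and we sum over $a$.

The operator $A=\sum_i\partial_iY\otimes\partial_iY$ on $H$ has the same nonzero eigenvalues as $\Gamma$. Put $\gamma_a=\ip{e_a(Y),Ae_a(Y)}$ and $g_a=(\ex\gamma_a^2)^{1/2}$. If $(w_k)$ is an orthonormal basis of $H$, then~\eqref{eq:P3} gives
\[
\sum_a\gamma_a^2\le\sum_a\norm{Ae_a(Y)}^2=\sum_k\sum_a\ip{Aw_k,e_a(Y)}^2\le4^d\norm\Gamma^2 .
\]
Thus $\sum_ag_a^2\le4^db^2$.

Let $m_a$ and $s_a$ be the mean and standard deviation of $F_a(Y)$. By Lemma~\ref{lem:poincare}, \eqref{eq:P1}, \eqref{eq:P2} and Cauchy--Schwarz,
\[
s_a^2\le CL^2\,\ex[F_a(Y)\gamma_a]+r_a^2\le CL^2(m_a+s_a)g_a+r_a^2,\qquad\sum_ar_a^2\le CL^4b^2 .
\]
Solving this quadratic inequality gives $s_a\le C(\sqrt{m_aL^2g_a}+L^2g_a+r_a)$. Both $\sum_aL^2g_a$ and $\sum_ar_a$ are at most $C\beta$. Summing over $a$, with Cauchy--Schwarz for the first term, proves the lemma.
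\end{proof}

We now sum over scales and over dyadic shells. This is a smooth version of the decomposition used for i.i.d.\ samples in~\cite{DSS,FG}.

\begin{proposition}\label{prop:w1}
If $\sigma=1$, then $\ex W_1(\mu_n,\bar\mu_n)\le Cb^{2/(d+4)}$.
\end{proposition}

\begin{proof}
Since $\ex W_1(\mu_n,\bar\mu_n)\le2\bar\mu_n|x|\le2$, we may assume $b\le1$. Let $\varpi=\mu_n-\bar\mu_n$.

Fix a smooth, radially nonincreasing function $\chi$ that equals $1$ for $|x|\le1$ and $0$ for $|x|\ge2$. Let $\chi_1=\chi$, and let $\chi_R(x)=\chi(x/R)-\chi(2x/R)$ for $R=2,4,8,\dots$. These functions form a partition of unity, and $\bar\mu_n\chi_R\le4R^{-2}$ by Markov's inequality. Fix also a smooth $\theta\ge0$, supported in $(-1,1)^d$, with $\sum_{z\in\mathbb Z^d}\theta(x-z)=1$.

Fix $R$ and an integer $J\ge0$. Put $h_j=2^{-j}R$ and $\theta_{j,z}(x)=\theta(x/h_j-z)$. For a $1$-Lipschitz $f$ with $f(0)=0$, let $f_j=\sum_zf(h_jz)\theta_{j,z}$ for $j\ge0$, and let $f_{-1}=0$. Then
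\[
f\chi_R=(f-f_J)\chi_R+\sum_{j=0}^J(f_j-f_{j-1})\chi_R .
\]
As $|f-f_J|\le\sqrt d\,h_J$, the first term satisfies
\begin{equation}\label{eq:fine}
\ex\sup_f\bigl|\varpi\bigl((f-f_J)\chi_R\bigr)\bigr|\le2\sqrt d\,h_J\,\bar\mu_n\chi_R\le CR^{-1}2^{-J}.
\end{equation}
For the other terms, we have $f_0\chi_R=\sum_zf(Rz)\,\theta_{0,z}\chi_R$ and, for $j\ge1$,
\[
(f_j-f_{j-1})\chi_R=\sum_{z,z'}\bigl(f(h_jz)-f(h_{j-1}z')\bigr)\,\theta_{j,z}\theta_{j-1,z'}\chi_R .
\]
Discard the products of cutoff functions that vanish identically. At each level $j\ge0$, at most $C2^{jd}$ products remain. They do not depend on $f$, they sum to $\chi_R$, and they form an $L$-family with $L=C/h_j$. Their coefficients are at most $Ch_j$ in absolute value. Lemma~\ref{lem:scale}, with $m\le4R^{-2}$ and $\beta\le Ch_j^{-2}b\,2^{jd/2}$, gives
\begin{equation}\label{eq:level}
\ex\sup_f\bigl|\varpi\bigl((f_j-f_{j-1})\chi_R\bigr)\bigr|\le CR^{-1}\bigl(b^{1/2}2^{jd/4}+b\,2^{j(d+2)/2}\bigr).
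\end{equation}

By dominated convergence, $\varpi f=\sum_R\varpi(f\chi_R)$. Summing~\eqref{eq:fine} and~\eqref{eq:level} over $j\le J$ and over $R$, we obtain
\[
\ex W_1(\mu_n,\bar\mu_n)\le C\bigl(2^{-J}+b^{1/2}2^{Jd/4}+b\,2^{J(d+2)/2}\bigr).
\]
If $b=0$, let $J\to\infty$. Otherwise choose $2^{-J}$ within a factor of two of $b^{2/(d+4)}$. All three terms are then of that order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By scaling, assume $\sigma=1$. If $v>1$, use $\ex W_1(\mu_n,\bar\mu_n)\le2$. If $v\le1$, combine Propositions~\ref{prop:gamma} and~\ref{prop:w1}.
\end{proof}

\section{Proof of Optimality (Theorem~\ref{thm:sharp})}

For part (a), we let $K^d$ clusters of data fluctuate independently on the scale $1/K$. Further data points then cancel the resulting change in $S$, up to a term of order $q$.

The cancellation uses the classical Markov--Luk\'acs representation. A nonzero polynomial $p$ of degree at most $q$ that is nonnegative on $[0,\infty)$ can be written as
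\begin{equation}\label{eq:lukacs}
p(t)=A(t)^2+tB(t)^2,\qquad 2\deg A\le q,\quad 2\deg B+1\le q .
\end{equation}
Indeed, polynomials of the form $A^2+tB^2$ are closed under multiplication. Up to a positive constant, $p$ is a product of factors $t+\alpha$ with $\alpha\ge0$, and of factors $t^2+\alpha t+\gamma=(t-\sqrt\gamma)^2+(\alpha+2\sqrt\gamma)t$ with $\alpha^2\le4\gamma$. The degree bounds hold because the degrees of $A^2$ and $tB^2$ have different parities.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
We first construct data of degree $q$ in Gaussian noise. Let $\epsilon=1/K$ and $M=K^d$, and let $z_1,\dots,z_M$ be the points of $\epsilon\{1,\dots,K\}^d$. Let $Z_1,\dots,Z_M$ be independent standard Gaussians, and set
\[
Q=\frac{\epsilon^2}M\sum_{j=1}^MZ_j^2,\qquad p(t)=3-t+(t-\epsilon^2)^q .
\]
For $t\ge0$, the number $s=t-\epsilon^2$ is at least $-1$, so $s^q-s\ge-2$ and $p(t)\ge0$. Take $A,B$ from~\eqref{eq:lukacs}. Let $e$ be the first coordinate vector of $\reals^d$, and let $\kappa\ge1$ be a constant to be chosen. The data are the $n=6M$ points
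\[
z_j\pm\epsilon Z_j\,e,\qquad\bigl(-\kappa\pm A(Q)\bigr)e,\qquad\bigl(-\kappa\pm\epsilon Z_jB(Q)\bigr)e,\qquad j=1,\dots,M .
\]
They have degree at most $q$ in $Z$. By symmetry in $j$,
\begin{equation}\label{eq:reservoir}
\ex A(Q)^2+\ex\bigl(\epsilon Z_jB(Q)\bigr)^2=\ex p(Q)\le C .
\end{equation}
Hence $\max_u\ex|Y_u|^2\le C\kappa^2$, and clearly $\sigma^2\ge2/3$. In $S$, the cross terms cancel within each pair, so
\[
S=\text{const}+\tfrac13\bigl(Q+p(Q)\bigr)=\text{const}+\tfrac13(Q-\epsilon^2)^q .
\]
The standard moment bound for centered i.i.d.\ sums gives
\[
\var S\le\ex(Q-\epsilon^2)^{2q}\le C\epsilon^{4q}M^{-q}=CK^{-(d+4)q}.
\]

For the lower bound, let $\phi(t)=(\frac12-|t|)_+$ and $s_j=\phi(Z_j)-\ex\phi(Z_j)$. Consider the random function
\[
f(x)=\sum_js_j\bigl(\epsilon/2-|x-z_j|\bigr)_+ .
\]
Its summands are nonzero on disjoint balls, so $f$ is $1$-Lipschitz and $|f|\le\epsilon$. It vanishes on $\{x\cdot e\le0\}$. Since the $s_j$ are centered, $\ex[\bar\mu_nf]=0$.

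Now consider $\ex[\mu_nf]$. As $s_j$ is independent of $Z_k$ for $k\ne j$, the points $z_j\pm\epsilon Z_je$ contribute exactly $\frac\epsilon3\var\phi(Z_1)$. By~\eqref{eq:reservoir}, each of the other points lies in $\{x\cdot e>0\}$ with probability at most $C/\kappa^2$, where $C$ does not depend on $\kappa$. For a large enough constant $\kappa$, therefore,
\[
\ex W_1(\mu_n,\bar\mu_n)\ge\ex[\mu_nf-\bar\mu_nf]\ge\tfrac\epsilon3\var\phi(Z_1)-C\epsilon/\kappa^2\ge c/K .
\]

It remains to pass to multi-affine polynomials in noise of law $\rho$. Let $\xi_1,\dots,\xi_r$ be standardized noise variables, and put $U_0=1$ and
\[
U_k=r^{-k/2}\sum_{i_1,\dots,i_k\text{ distinct}}\xi_{i_1}\cdots\xi_{i_k}.
\]
As $r\to\infty$, the vector $(U_k)_{k\le q}$ converges in law to $(\mathrm{He}_k(Z_1))_{k\le q}$, where $\mathrm{He}_k$ are the monic Hermite polynomials~\cite{RV}. This follows from Newton's identities, since the power sums $r^{-k/2}\sum_i\xi_i^k$ tend to $Z_1$, $1$ and $0$ for $k=1$, $k=2$ and $k\ge3$ respectively. Mixed moments of order at most four converge too. In their expansion, terms with an unrepeated index vanish, and terms with an index used three or four times contribute $O(r^{-1/2})$ in total. The remaining pairings give Wick's formula for Hermite polynomials.

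Expand the Gaussian data in the products $\prod_j\mathrm{He}_{k_j}(Z_j)$ with $\sum_jk_j\le q$. Replace $\mathrm{He}_k(Z_j)$ by $U_k$, using a separate block of $r$ noise variables for each $j$. The new data have type $(q,1)$ and converge in law to the Gaussian data. The quantities $\ex|Y_u|^2$, $\sigma$ and $v$ converge as well. Finally, if $\mu_n'$ is an independent copy of $\mu_n$, then
\[
\ex W_1(\mu_n,\bar\mu_n)\le\ex W_1(\mu_n,\mu_n')\le2\,\ex W_1(\mu_n,\bar\mu_n).
\]
Since $W_1(\mu_n,\mu_n')$ is a nonnegative continuous function of the two data sets, Fatou's lemma preserves the lower bound up to a factor of two. Taking $r$ large, depending on $K$, proves (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Let the support $\Omega$ of $\rho$ have $s$ points, and let $k=\lceil s/2\rceil$. Then $1\le k\le\ell$ and $k<s$. Take a monic real polynomial $w$ of degree $2k$ that vanishes on $\Omega$. For small $\eta>0$, the polynomial $1+\eta w$ is positive on $\reals$. Choosing one root from each conjugate pair, we can write $1+\eta w=|G|^2$ on $\reals$, where $G$ is a complex polynomial of degree exactly $k$. Then $|G|=1$ on $\Omega$, and $G$ is not constant on $\Omega$ because $k<s$.

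It follows that $G^r$ is not constant on $\Omega$ for some $r\in\{m+1,m+2\}$. After multiplying $G$ by a unimodular constant, we may assume that $\operatorname{Re}G^r$ is not constant on $\Omega$. For $n$ a multiple of $r$, put
\[
Y_u=\operatorname{Re}\bigl(e^{2\pi\mathrm iu/r}G(X_1)\bigr),\qquad u=1,\dots,n .
\]
These data lie in $[-1,1]$, and $\mu_n$ does not depend on $n$. Expand $Y_u^j$ by the binomial theorem and average over $u$. For $j<r$, only a constant multiple of $|G(X_1)|^j=1$ can survive, so the first $m$ moments are constant. For $j=r$, the average is a constant plus $2^{1-r}\operatorname{Re}G(X_1)^r$. Hence $\mu_n$ is not deterministic, and $\ex W_1(\mu_n,\bar\mu_n)>0$.
\end{proof}

\section{Proof of the Extensions (Theorems~\ref{thm:matrix} and~\ref{thm:binary})}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
Let $H$ be the space of Hermitian matrices with $\ip{y,y'}=\frac1n\tr(yy')$. Then $S=\norm Y^2$, so Proposition~\ref{prop:gamma} applies. The proofs of Lemma~\ref{lem:scale} and Proposition~\ref{prop:w1} use the form of $F_a$ only through the identity $F_a(Y)=\mu_n\psi_a$ and the bounds~\eqref{eq:P1}--\eqref{eq:P3}. It therefore suffices to verify these bounds, with $d=1$, for $F_a(y)=\frac1n\tr\psi_a(y)$. The gradient of this function is $\psi_a'(y)$.

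Let $y$ and $y'$ have orthonormal eigenvectors $(p_j)$ and $(p_k')$, with eigenvalues $(\lambda_j)$ and $(\lambda_k')$. For every real function $g$,
\[
\norm{g(y)-g(y')}^2=\frac1n\sum_{j,k}\bigl(g(\lambda_j)-g(\lambda_k')\bigr)^2\,|p_j^*p_k'|^2 .
\]
Take $g=\psi_a'$, sum over $a$, and compare with the case $g(t)=t$. This gives~\eqref{eq:P1}. The bound $(\psi_a')^2\le2L^2\psi_a$, applied to the eigenvalues, gives~\eqref{eq:P2}. Finally, $e_a(y)$ is diagonal in the basis $(p_j)$, so
\[
\ip{w,e_a(y)}^2\le\frac1n\sum_{j:\,\lambda_j\in\operatorname{supp}\psi_a}(p_j^*wp_j)^2 .
\]
Summing over $a$ gives~\eqref{eq:P3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
Assume $\sigma=1$, and let $v'=v+\sum_iI_i^2$, where $I_i=\ex\norm{\partial_iY}^2$. As before, we may assume $v'\le1$. When $\ell=1$, the support condition was needed only for~\eqref{eq:derivs}. So it suffices to show that $\ex\norm{D^jS}^2\le Cv'$ for $1\le j\le2q$.

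On univariate polynomials $h$ of degree at most two, the form $\var h(X_1)+(h'')^2$ vanishes only on constants. The proof of Lemma~\ref{lem:basic}(b) then gives
\[
\ex|\nabla G|^2\le C\var G+C\sum_i\ex(\partial_i^2G)^2
\]
for every $G$ of type $(2q,2)$. Iterating, we get
\begin{equation}\label{eq:binary}
\ex\norm{D^jS}^2\le Cv+C\sum_i\sum_{k=0}^{j-1}\ex\norm{D^k\partial_i^2S}^2 .
\end{equation}
Fix $i$ and write $V=\partial_iY$. Since $\partial_i^2Y=0$, we have $\partial_i^2S=2\norm V^2$. The Leibniz rule gives
\[
\norm{D^k\partial_i^2S}\le2\sum_{r=0}^k\binom kr\norm{D^rV}\,\norm{D^{k-r}V}.
\]
By hypercontractivity~\cite[Section 3]{MOO}, every real multi-affine polynomial $G$ of degree at most $q$ satisfies $\ex G^4\le C(\ex G^2)^2$. Minkowski's inequality, applied to the sum of squared coordinates, extends this to vector-valued polynomials. Together with Lemma~\ref{lem:basic}(b) for multi-affine polynomials, it yields
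\[
\ex\norm{D^rV}^4\le C\bigl(\ex\norm{D^rV}^2\bigr)^2\le C\bigl(\ex\norm V^2\bigr)^2=CI_i^2 .
\]
Hence $\ex\norm{D^k\partial_i^2S}^2\le CI_i^2$, and~\eqref{eq:binary} gives the required bound.
\end{proof}

\end{document}
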